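# How Many Agents Make Distributed Off-Policy Value Function Approximation Well Posed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus-based gradient temporal difference algorithms converge to known limit sets, but these sets may contain arbitrarily poor approximations of the value function. We determine when a network can guarantee an accurate limit for every target policy, given $p$ features, a discount factor $\gamma$ and trace parameters at most $\bar\lambda<1$. If consensus is applied to the auxiliary variable, no number of agents suffices once $p$ exceeds an explicit constant. If that variable stays local and the agents draw constant trace parameters from a fixed finite set, $e^{\Theta(p)}$ agents are necessary and sufficient, even with the best behavior policies. If the trace parameters are chosen freely, the number falls to
$$\frac{\log p}{2\log(1/\beta)}+O(\log\log p),\qquad \beta=\frac{\gamma(1-\bar\lambda)}{1-\gamma^2\bar\lambda}.$$
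One common behavior policy attains this number, and neither different behavior policies nor state dependent traces improve the leading term. We also find the exact exponent of the best achievable conditioning, which is given by a harmonic measure.

## 1. Introduction

In *distributed off-policy learning*, several agents follow their own behavior policies and cooperate to evaluate a target policy. Stanković, Beko and Stanković [1], extending [2, 3], proposed two families of algorithms for this task. The D1 algorithms apply consensus to the value parameter $\theta$ only, while the D2 algorithms also apply it to the auxiliary variable $w$. Each agent may use its own, possibly state dependent, *trace parameter*. The results of [1] identify the limit sets but do not bound their distance from the value function.

For one agent, the *quality of the limit* is well understood. The off-policy fixed point can be arbitrarily inaccurate [4] or nonunique [5]. Singularity of the temporal difference (TD) matrix defeats all estimators based on the same moments [6], and its least singular value enters the optimal approximation factor [7]. An $n$-step method restores uniqueness when $n$ is logarithmic in the norm of the projection [8]. Several trace parameters have been combined into one generalized Bellman equation [9], and compared in order to detect partial observability [10].

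The closest *lower bound* is due to Zanette [11]. He showed that exponentially many state-action pairs must be queried when they are selected before the target policy is known. That argument counts the support of the data, so it says nothing about the agents of [1], each of which visits every state. It also does not involve traces.

This paper asks how far the convergence theorems of [1] can be strengthened to accuracy guarantees valid for all targets. Such uniformity is needed when fixed behavior policies serve many prediction tasks, as in [12]. Our lower bounds use the idea of [11] that bootstrapping can hide one direction of the feature space. We extend it from queried states to arbitrary linear measurements, and make one target policy defeat all the agents' traces at once. Our upper bounds show that agents with different traces in effect perform *analytic continuation* to $\lambda=1$. The role of harmonic measure in analytic continuation is classical [13, 14]. We know of no earlier determination of the number of agents needed.

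Section 2 formulates the problem. Section 3 gives the preliminary constructions and then the four theorems. Section 4 discusses their consequences and scope, and Section 5 evaluates the constants in an example.

## 2. Limit Sets of the Distributed Algorithms

### 2.1 Problem Formulation

Fix $\gamma,\bar\lambda\in(0,1)$. Implicit constants may depend on both, and logarithms are natural. Let $\mathcal S$ be a finite state space and $V\subset\mathbb R^{\mathcal S}$ a nonzero *feature space* with $\dim V\le p$. Write $V=\{\Phi\theta\}$, where $\Phi$ has full column rank and rows $\phi(s)^T$.

A *team* $\mathcal T$ consists of $N$ triples $(\xi_i,\lambda_i,\omega_i)$. Here $\xi_i$ is the invariant distribution of agent $i$, the function $\lambda_i$ on $\mathcal S$ is its trace parameter, and $\omega_i$ is its weight. The network enters only through the weights, which are proportional to the products $\bar\psi_iq_i$ of [1].

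(A1) The $\xi_i$ and $\omega_i$ are strictly positive, $\sum_i\omega_i=1$, and $0\le\lambda_i(s)\le\bar\lambda$.

(A2) The team may depend on $V$. The target transition matrix $P$ and the reward vector $r_\pi$ are arbitrary and are chosen afterwards.

All these choices are realized in the Markov decision process (MDP) whose action selects the next state. Agent $i$ draws its actions from $\xi_i$, and the policy assumptions of [1] then hold for every $P$.

The value function is $v_\pi=(I-\gamma P)^{-1}r_\pi$. The linear part $P^{(\lambda)}$ of the generalized Bellman operator is substochastic, and $y=P^{(\lambda)}v$ is the unique solution of
$$y(s)=\gamma\sum_{s'}P_{ss'}\big[(1-\lambda(s'))v(s')+\lambda(s')y(s')\big].\tag{1}$$
Let $\Xi_i=\operatorname{diag}\xi_i$, and let $\Pi_{\xi_i}$ be the $\xi_i$-orthogonal projection onto $V$. Put
$$G_i=\Phi^T\Xi_i(P^{(\lambda_i)}-I)\Phi,\qquad H_i=\Phi^T\Xi_i\Phi,\qquad b_i=\Phi^T\Xi_i(I-P^{(\lambda_i)})v_\pi .$$

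By [1, Theorems 1 and 3], the limit set of D1-GTD2($\lambda$) is given by $\sum_i\omega_iG_i^TH_i^{-1}(G_i\theta+b_i)=0$. Equivalently, $v=\Phi\theta$ minimizes $\|v-v_\pi\|_{\mathcal T,P}$ over $V$, where
$$\|u\|_{\mathcal T,P}^2=\sum_{i=1}^N\omega_i\big\|\Pi_{\xi_i}(I-P^{(\lambda_i)})u\big\|_{\xi_i}^2 .$$
The limit set of D2-GTD2($\lambda$) in [1, Theorem 2] is
$$\bar G\theta+\bar b-\bar Hw=0,\qquad \bar G^Tw=0,\tag{2}$$
where $\bar G,\bar b,\bar H$ are the $\omega$-averages of $G_i,b_i,H_i$.

### 2.2 Margin of a Team

Define the *margin*
$$\mu(\mathcal T)=\min_P\ \min_{v\in V,\ \|v\|_\infty=1}\|v\|_{\mathcal T,P},$$
which is attained by compactness. Call the team *well posed* if $\mu(\mathcal T)>0$. Splitting an agent into two identical agents of half the weight preserves $\mu$, so an impossibility result for $N$ agents covers smaller teams.

**Lemma 1.**

a) If $\mu=\mu(\mathcal T)>0$, then for every $P$ and $r_\pi$ the D1 limit set is a single point $\bar v$, and
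$$\|\bar v-v_\pi\|_\infty\le(1+2/\mu)\min_{v\in V}\|v-v_\pi\|_\infty .$$

b) If $\mu=0$, there are $P$ and $0\ne v\in V$ such that all the value functions $cv$, $c\in\mathbb R$, produce the same $(G_i,H_i,b_i)_{i\le N}$. For each of them, the D1 limit set contains the whole line $\mathbb Rv$.

**Proof:** In case a), $\|\cdot\|_{\mathcal T,P}$ is a Euclidean seminorm that is a norm on $V$. Hence $\bar v$ is unique. By the Pythagorean theorem, every $v\in V$ satisfies
$$\mu\|\bar v-v\|_\infty\le\|\bar v-v\|_{\mathcal T,P}\le\|v_\pi-v\|_{\mathcal T,P}\le2\|v_\pi-v\|_\infty,$$
and the triangle inequality gives the claim.

In case b), take a minimizing pair $P$, $v=\Phi\theta$. Then $G_i\theta=0$ for all $i$. The reward $c(I-\gamma P)v$ has value function $cv$ and gives $b_i=-cG_i\theta=0$. ∎

Thus an accuracy guarantee for all targets exists exactly when the team is well posed.

## 3. Well-Posedness Analysis

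### 3.1 Preliminaries

#### 3.1.1 Returns as Analytic Functions

For a real sequence $x=(x_n)_{n\ge1}$ with $\|x\|_\infty\le1$, define
$$R_x(z)=(\gamma-z)\sum_{n\ge1}x_nz^{n-1},\qquad |z|<1 .$$
For constant $\lambda$, equation (1) gives $(P^{(\lambda)}v)(s)=R_x(\gamma\lambda)$ with $x_n=(P^nv)(s)$. For $0\le t\le1$, the function $f=t-R_x$ satisfies
$$f(\gamma)=t,\qquad |f(z)|\le\frac3{1-|z|}.\tag{3}$$

**Lemma 2.** Let $\xi$ be a positive distribution and $P$ a stochastic matrix. Let $v\in V$, $\|v\|_\infty=1$ and $t=\|v\|_\xi$. There is $x$ with $\|x\|_\infty\le1$ such that, for all constant $\lambda$,
$$|t-R_x(\gamma\lambda)|\le\|\Pi_\xi(I-P^{(\lambda)})v\|_\xi .$$

**Proof:** Take $x_n=\langle v/t,P^nv\rangle_\xi$. Then $t-R_x(\gamma\lambda)=\langle v/t,\Pi_\xi(I-P^{(\lambda)})v\rangle_\xi$. Both bounds follow from the Cauchy–Schwarz inequality. ∎

We use Lemma 2 with distributions satisfying
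$$\|v\|_\infty^2\le D\|v\|_\xi^2\quad\text{for all }v\in V.\tag{4}$$
The Kiefer–Wolfowitz theorem [15] provides such a $\xi$ with $D=p$. Mixing it with the uniform distribution gives a strictly positive $\xi$ for any $D>p$.

For a nonempty finite set $\Lambda\subset[0,\bar\lambda]$, define its *joint discount factor*
$$\kappa(\Lambda)=\sup\{t:\ \text{some }x\text{ with }\|x\|_\infty\le1\text{ has }R_x(\gamma\lambda)=t\text{ for all }\lambda\in\Lambda\}.$$
For one parameter this is the usual contraction factor $\gamma(1-\lambda)/(1-\gamma\lambda)$. In particular, $\kappa(\Lambda)\le\gamma$.

By a *Blaschke product* of degree $K$ we mean a function
$$B(z)=\prod_{k=1}^K\frac{z-a_k}{1-a_kz},\qquad a_k\in E:=[0,\gamma\bar\lambda].$$
A factor with $a_k=\gamma\lambda$ takes at $z=\gamma$ the value $\beta(\lambda)=\gamma(1-\lambda)/(1-\gamma^2\lambda)$, which decreases in $\lambda$. Put $\beta=\beta(\bar\lambda)$ and $c_0=\sqrt{1-\gamma^2}/4$.

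**Lemma 3.**

a) For each $K$ there is an integer $L(K)$ with the following property. If $B$ has degree $K$ and $0\le t\le c_0B(\gamma)$, then some $x$ supported on $\{1,\dots,L(K)\}$, with $\|x\|_\infty\le1$, satisfies $|t-R_x(z)|\le|B(z)|$ for $|z|<1$.

b) If $|\Lambda|=K$, then
$$c_0\prod_{\lambda\in\Lambda}\beta(\lambda)\le\kappa(\Lambda)\le\frac{6e(K+1)}{1-\gamma^2}\prod_{\lambda\in\Lambda}\beta(\lambda).$$

**Proof:** a) Choose an integer $q$ with $(1+\gamma^q)^K\le2$ and $(1-\gamma^q)^K\ge1/2$. Then
$$Q(z)=B(z)\prod_k\big(1-(a_kz)^q\big)=\sum_jQ_jz^j$$
is a polynomial of degree at most $L(K):=Kq$. It satisfies $|Q|\le2|B|\le2$ on the closed unit disc, and $t/Q(\gamma)\le2c_0$. Set
$$x_n=\frac t{Q(\gamma)}\sum_{j\ge n}Q_j\gamma^{j-n}.$$
Parseval's identity gives $\sum_jQ_j^2\le4$, so $|x_n|\le4c_0/\sqrt{1-\gamma^2}=1$. Summing the geometric series gives $t-R_x(z)=tQ(z)/Q(\gamma)$, whose modulus is at most $4c_0|B(z)|\le|B(z)|$.

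b) Let $B$ have the zeros $a_k=\gamma\lambda$, $\lambda\in\Lambda$. The lower bound follows from a). For the upper bound, suppose that $t\ge0$ and that $f=t-R_x$ vanishes at every $a_k$. Put $r^2=1-(1-\gamma^2)/(K+1)$. The function $B_r(z)=\prod_kr(z-a_k)/(r^2-a_kz)$ has modulus one on $|z|=r$. The maximum principle for $f/B_r$, together with (3), gives $t\le3B_r(\gamma)/(1-r)$. Finally,
$$\frac{B_r(\gamma)}{B(\gamma)}\le\Big(\frac{1-\gamma^2}{r^2-\gamma^2}\Big)^K=\Big(1+\frac1K\Big)^K\le e,\qquad \frac1{1-r}\le\frac{2(K+1)}{1-\gamma^2}.\qquad∎$$

#### 3.1.2 Construction of Hard Instances

The next lemma underlies the impossibility results for D1. Its proof uses three classical facts.

- *Auerbach's lemma.* A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- *The Borsuk–Ulam theorem* [16]. A continuous map from the $N$-sphere to $\mathbb R^N$ agrees at some pair of antipodal points.
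- *Tverberg's theorem* [16]. Any list of at least $(q-1)(N+1)+1$ points of $\mathbb R^N$ can be split into $q$ parts whose convex hulls have a common point.

**Lemma 4.** Let $N,L\ge1$, $0<\tau<t\le1$, $m\in\{1,N+1\}$ and $d=\lfloor p/m\rfloor\ge2$. Suppose that
$$(1-\tau^2)^{-(d-1)/2}\ge\frac{3Np}{t-\tau}.\tag{5}$$
Then there is a feature space of dimension at most $p$ with the following property. For every team of $N$ agents, with constant traces if $m=1$, there are numbers $\ell_i\in[\min_s\lambda_i(s),\max_s\lambda_i(s)]$ such that
$$\mu(\mathcal T)\le\max_i|t-R_x(\gamma\ell_i)|$$
for every $x$ supported on $\{1,\dots,L\}$ with $\|x\|_\infty\le1$.

**Proof:** *Part 1 (features).* Take a maximal family of unit vectors $u_1,\dots,u_{n_0}\in\mathbb R^d$ with $|u_j^Tu_{j'}|\le\tau$ for $j\ne j'$. The double caps $\{u:|u^Tu_j|>\tau\}$ cover the sphere, and each has normalized area at most $(1-\tau^2)^{(d-1)/2}$. Hence (5) gives $n_0\ge3Np/(t-\tau)$.

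The state space has $n_0$ blocks. Block $j$ contains one state with feature zero and $2Lm(N+1)$ copies of the cube $\{-1,1\}^m$. In each copy, the vertex $\zeta$ has feature $\zeta\otimes u_j\in\mathbb R^{md}$. Let $V$ be the space of linear functions of these features.

*Part 2 (a poorly observed block).* Given a team, let $F=\sum_i\Xi_iV$, so that $\dim F\le Np$. Take an Auerbach basis $(f_k)$ of $F$ for the $\ell_1$ norm, and put $\sigma(s)=\sum_k|f_k(s)|$. Then
$$|f(s)|\le\sigma(s)\|f\|_1\quad(f\in F),\qquad\sum_s\sigma(s)\le Np .$$
Some block $A$, with index $j$, has $\sum_{s\in A}\sigma(s)\le(t-\tau)/3\le1/3$. Therefore $\|f\|_1\le\frac32\sum_{s'\notin A}|f(s')|$ for $f\in F$.

For $s\in A$, the value $f(s)$ is thus a linear functional of the restriction of $f$ to the complement of $A$, with norm at most $\frac32\sigma(s)$. The Hahn–Banach theorem gives coefficients with $|c(s,s')|\le\frac32\sigma(s)$ such that
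$$f(s)=\sum_{s'\notin A}c(s,s')f(s')\quad(f\in F,\ s\in A),\qquad\sum_{s\in A}|c(s,s')|\le\delta:=\frac{t-\tau}2.\tag{6}$$

*Part 3 (equalizing the traces).* Write $\boldsymbol\lambda(s)=(\lambda_i(s))_i\in\mathbb R^N$. We claim that there are a coordinate $k\le m$, a vector $\ell\in\mathbb R^N$ and $2L$ disjoint groups of cubes in $A$ with the following property. Each group carries two distributions $\nu^+$ and $\nu^-$, supported on $\{\zeta_k=1\}$ and $\{\zeta_k=-1\}$ respectively, under both of which $\boldsymbol\lambda$ has mean $\ell$.

For constant traces this is immediate. Otherwise $m=N+1$. On one cube, let $\nu_a$ be the product distribution with mean $a\in[-1,1]^m$. Apply the Borsuk–Ulam theorem to $a\mapsto\mathbb E_{\nu_a}\boldsymbol\lambda$ on the boundary of $[-1,1]^m$. It gives a point $a$ such that $\boldsymbol\lambda$ has the same mean under $\nu_a$ and $\nu_{-a}$. Since $|a_k|=1$ for some $k$, these two distributions lie on opposite faces.

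At least $2L(N+1)$ cubes yield the same $k$. Apply Tverberg's theorem, with $q=2L$, to their mean vectors, and let $\ell$ be the common point. Mixing the distributions within each group, with the convex weights that represent $\ell$, proves the claim.

Let $v\in V$ have parameter $e_k\otimes u_j$. Then $v=\zeta_k$ on the cubes of $A$ and $|v|\le\tau$ outside $A$. In particular, $\|v\|_\infty=1$.

*Part 4 (the target on $A$).* Label the groups $A_{n,\varsigma}$, where $1\le n\le L$ and $\varsigma=\pm1$. On $A_{n,\varsigma}$ define
$$\nu_{n,\varsigma}=\tfrac12(1+\varsigma x_n)\nu^++\tfrac12(1-\varsigma x_n)\nu^- .$$
Let $o$ be the zero-feature state of $A$, and let $\nu_{L+1,\varsigma}$ be the point mass at $o$. Every state of $A_{n,\varsigma}$ receives the transition row $\nu_{n+1,\varsigma}$. All other states of $A$, including $o$, move to $o$.

The set $A$ is closed, so these rows determine $y_i=P^{(\lambda_i)}v$ on $A$, and $y_i(o)=0$. For a distribution $\nu$ on $A$, put
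$$Y_i(\nu)=\gamma\,\mathbb E_\nu[(1-\lambda_i)v+\lambda_iy_i].$$
By (1), any state with row $\nu$ has $y_i=Y_i(\nu)$. In particular $y_i$ is constant on each group, and Part 3 gives
$$Y_i(\nu_{n,\varsigma})=\gamma(1-\ell_i)\varsigma x_n+\gamma\ell_iY_i(\nu_{n+1,\varsigma}),\qquad Y_i(\nu_{L+1,\varsigma})=0 .$$
It follows that $Y_i(\nu_{n,-1})=-Y_i(\nu_{n,1})$ and $Y_i(\nu_{1,1})=\rho_i:=R_x(\gamma\ell_i)$.

As $\nu$ ranges over mixtures of the $\nu_{n,\varsigma}$, $n\le L+1$, the vectors $(Y_i(\nu))_i$ therefore form a symmetric convex set. This set contains $(\rho_i)_i$, and it contains $(y_i(s))_i$ for every $s\in A$.

*Part 5 (the target outside $A$).* For $s'\notin A$, put $\tilde v(s')=v(s')+\sum_{s\in A}c(s,s')v(s)$. Then $|\tilde v(s')|\le\tau+\delta\le t$. Since $(\tau+\delta)/t+\delta\le1$, Part 4 provides one row for $s'$ such that, simultaneously for all $i$,
$$y_i(s')=\frac{\tilde v(s')}t\rho_i-\sum_{s\in A}c(s,s')y_i(s).$$
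This completes the definition of $P$.

Write $v-y_i=g_i+\Delta_i$, where $\Delta_i=0$ on $A$ and $\Delta_i=(1-\rho_i/t)\tilde v$ outside $A$. Then
$$g_i(s')=-\sum_{s\in A}c(s,s')g_i(s)\qquad(s'\notin A).$$
By (6), $\sum_sf(s)g_i(s)=0$ for every $f\in F$, and so $\Pi_{\xi_i}g_i=0$. Consequently,
$$\|\Pi_{\xi_i}(I-P^{(\lambda_i)})v\|_{\xi_i}\le\|\Delta_i\|_\infty\le|t-\rho_i|$$
for every $i$, which proves the lemma. ∎

### 3.2 Bounds and Their Proofs

Theorems 1–3 concern D1, and Theorem 4 concerns D2. Let $N^*(p)$ be the least $N$ such that every feature space of dimension at most $p$, on any finite state space, admits a well-posed team of $N$ agents. Define $N_\Lambda(p)$ in the same way for teams whose traces are constants from $\Lambda$. Put $\Psi(\delta)=(1+\delta)\log(1+\delta)-\delta\log\delta$.

**Theorem 1.** Let $\Lambda\subset[0,\bar\lambda]$ be nonempty and finite, and let $\kappa=\kappa(\Lambda)$. For every $\delta>0$ with $\Psi(\delta)<2\delta\operatorname{arccosh}(1/\kappa)$,
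$$\frac12\log\frac1{1-\kappa^2}\le\liminf_{p\to\infty}\frac{\log N_\Lambda(p)}p\le\limsup_{p\to\infty}\frac{\log N_\Lambda(p)}p\le\Psi(\delta).$$
In particular, $N_\Lambda(p)=e^{\Theta(p)}$.

**Proof:** Lemma 3b gives $\kappa>0$, and every large $\delta$ is admissible. So the last assertion follows from the displayed bounds.

*Part 1.* Fix $0<\tau<t<\kappa$. By scaling, some $x$ with $\|x\|_\infty<1$ has $R_x(\gamma\lambda)=t$ on $\Lambda$. Truncate $x$ after $L$ terms, and restore these equations by changing its first $|\Lambda|$ entries. This is a fixed nonsingular Vandermonde system, so the changes tend to zero as $L\to\infty$. For large $L$ the new sequence still has norm at most one.

Lemma 4 with $m=1$ now excludes well-posed teams whenever
$$N\le\frac{t-\tau}{3p}(1-\tau^2)^{-(p-1)/2}.$$
Letting $p\to\infty$ and then $\tau\uparrow\kappa$ proves the lower bound.

*Part 2.* We select a set of core states, in the spirit of [17], using Barvinok's theorem [18, Theorem 1.1]. It states that if $\vartheta>1$ and $\cosh(k\operatorname{arccosh}\vartheta)\ge3\binom{p+k}k^{1/2}$, then every symmetric convex body $C$ of dimension at most $p$ contains a polytope $W$ with at most $8\binom{p+k}k$ vertices such that $C\subset\vartheta W$.

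Fix $\vartheta\in(1,1/\kappa)$ with $\Psi(\delta)<2\delta\operatorname{arccosh}\vartheta$, and let $k=\lceil\delta p\rceil$. Since $\log\binom{p+k}k=(\Psi(\delta)+o(1))p$, the theorem applies for large $p$ to $C=\operatorname{conv}\{\pm\phi(s)\}$. Each vertex of $W$ is a convex combination of at most $p+1$ signed features. Hence there is a set $X$ of at most $8(p+1)\binom{p+k}k$ states with $\max_X|v|\ge\|v\|_\infty/\vartheta$ for all $v\in V$.

For each $s\in X$, choose a positive distribution with mass greater than $(\kappa\vartheta)^2$ at $s$. Assign it to $|\Lambda|$ agents, one for each $\lambda\in\Lambda$. If $\|v\|_\infty=1$, one of these distributions has $\|v\|_\xi>\kappa$. Lemma 2 and the definition of $\kappa$ then exclude $\|v\|_{\mathcal T,P}=0$. ∎

**Remark 1.** The two exponents agree asymptotically as $\kappa\to1$. Indeed, put $\alpha=\operatorname{arccosh}(1/\kappa)\sim\sqrt{1-\kappa^2}$. Then $\delta=\alpha^{-1}\log(1/\alpha)$ is eventually admissible, and $\Psi(\delta)\sim\log(1/\alpha)$. We do not determine the exact exponent for fixed $\kappa$.

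**Theorem 2.** As $p\to\infty$,
$$\Big|N^*(p)\log\frac1\beta-\frac12\log p\Big|\le\log\log p+O(1).$$
The upper bound is attained with constant traces and one common behavior policy. The lower bound allows arbitrary behavior policies and state dependent traces.

**Proof:** *Part 1.* Let $K$ be the least positive integer with
$$\frac{6e(K+1)}{1-\gamma^2}\beta^K<(2p)^{-1/2}.$$
Then $K\log(1/\beta)\le\frac12\log p+\log\log p+O(1)$. By Lemma 3b, a set $\Lambda$ of $K$ distinct values sufficiently close to $\bar\lambda$ has $\kappa(\Lambda)<(2p)^{-1/2}$. Give these values to $K$ agents sharing a distribution $\xi$ that satisfies (4) with $D=2p$. If $\mu=0$, Lemma 2 would give $(2p)^{-1/2}\le\|v\|_\xi\le\kappa(\Lambda)$, a contradiction.

*Part 2.* Put $t=Cp^{-1/2}\log p$ and $\tau=t/2$, where $C\ge1$ is a constant. Let $N$ be the largest integer with $c_0\beta^N\ge t$, and let $m=N+1$. Then $m=O(\log p)$, uniformly in $C$.

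For large $p$, the left side of (5) is at least $\exp(t^2(d-1)/8)\ge p^{cC^2}$, where $c>0$ does not depend on $C$. The right side is $6Np/t\le p^2$. Thus (5) holds if $cC^2\ge2$.

Apply Lemma 4 with $L=L(N)$. Given any team, let $B$ have the zeros $\gamma\ell_1,\dots,\gamma\ell_N$. Since $B(\gamma)\ge\beta^N$, Lemma 3a gives an admissible $x$ with $R_x(\gamma\ell_i)=t$ for all $i$. Hence $\mu(\mathcal T)=0$, and $N^*(p)>N$. By the choice of $N$, we have $N\log(1/\beta)\ge\frac12\log p-\log\log p-O(1)$. ∎

The team in Part 1 has clustered trace parameters and may have a very small margin. We next determine how large the margin can be. Define
$$M(p,N)=\inf_{\dim V\le p}\ \sup_{\mathcal T\text{ with }N\text{ agents}}\mu(\mathcal T).$$
Let $h$ be the *harmonic measure* of $E=[0,\gamma\bar\lambda]$ in the unit disc. It is continuous on the closed disc, equal to $1$ on $E$ and to $0$ on the circle, and harmonic elsewhere. Put $\eta=h(\gamma)\in(0,1)$.

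**Theorem 3.** There is a constant $C_1$ such that, if $N\ge C_1\log p$ and $N=p^{o(1)}$, then
$$M(p,N)=p^{-1/(2\eta)+o(1)}.$$
If only constant traces are allowed, the same formula holds whenever $N\ge C_1\log p$ and $\log N=p^{o(1)}$.

**Proof:** *Part 1.* Use $K=\lceil C_1\log p\rceil$ equally weighted agents sharing a distribution that satisfies (4) with $D=2p$. Let the numbers $\gamma\lambda_i$ be the Chebyshev points of $E$. Take $P$ and $v$ attaining $\mu$, and let $f=t-R_x$ be as in Lemma 2. Then $|f|\le\sqrt K\mu$ at these points, and $f(\gamma)\ge(2p)^{-1/2}$.

By (3), $f$ is bounded by a constant on a fixed ellipse inside the disc whose foci are the endpoints of $E$. Chebyshev interpolation therefore has error $O(\varrho^{-K})$ for a constant $\varrho>1$, and its Lebesgue constant is $O(\log K)$ [19, Theorems 8.2 and 15.2]. Thus, for a constant $C$,
$$\max_E|f|\le\epsilon:=C(K\mu+\varrho^{-K}).$$

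For $r\in(\gamma,1)$ put $h_r=\max_{|z|=r}h(z)$, so that $h_r\to0$ as $r\to1$. If $\epsilon<1$, then
$$\log|f(z)|\le\log\frac3{1-r}+(h(z)-h_r)\log\epsilon$$
holds on $E$ and on $|z|=r$. Since $\log|f|$ is subharmonic, it also holds at $z=\gamma$. This gives
$$(2p)^{-1/2}\le\frac3{1-r}\,\epsilon^{\eta-h_r}.$$
Letting $p\to\infty$ and then $r\to1$ shows that $\epsilon\ge p^{-1/(2\eta)-o(1)}$. This bound is trivial when $\epsilon\ge1$. Choosing $C_1\log\varrho>1/(2\eta)$, we obtain $\mu\ge p^{-1/(2\eta)-o(1)}$, uniformly in $V$.

*Part 2.* The function $h$ is superharmonic in the disc, harmonic off $E$, and zero on the circle. By the Riesz decomposition theorem [14], there is a finite positive measure $\nu$ on $E$ with
$$h(z)=\int_Eg(z,a)\,\nu(da),\qquad g(z,a)=\log\Big|\frac{1-az}{z-a}\Big| .$$
Approximate $\nu$ weakly by measures placing mass $\nu(E)/K$ at each of $K$ points of $E$. Their potentials are $U_K=-(\nu(E)/K)\log|B_K|$, where $B_K$ is the Blaschke product with those zeros.

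Since $\gamma\notin E$, we have $U_K(\gamma)\to\eta$. Also $\liminf_K\min_EU_K\ge1$. To see this, let $z_K\to z$ in $E$ along any subsequence. The kernel $\min(g,T)$ is continuous on $E\times E$, so
$$\liminf U_K(z_K)\ge\int\min(g(z,a),T)\,\nu(da),$$
and the right side tends to $h(z)=1$ as $T\to\infty$. Consequently, for each $\varepsilon\in(0,1/2)$ there is a fixed Blaschke product $B_0$ with
$$\max_E|B_0|\le B_0(\gamma)^{1/\eta-\varepsilon}.$$

Put $t=p^{-1/2+\varepsilon}$ and $\tau=t/2$. Take $m=N+1$ in the general case and $m=1$ for constant traces. In both cases the left side of (5) is at least $\exp(p^{2\varepsilon-o(1)})$, while the right side is $\exp(p^{o(1)})$. So (5) holds for large $p$.

Let $B=B_0^k$, where $k$ is the largest integer with $c_0B_0(\gamma)^k\ge t$. Then $B(\gamma)=O_\varepsilon(t)$. Lemmas 3a and 4 give a feature space on which every team satisfies
$$\mu(\mathcal T)\le\max_E|B|=O_\varepsilon\big(t^{1/\eta-\varepsilon}\big).$$
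Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Remark 2.** By Lemma 1, the $O(\log p)$ agents of Part 1 guarantee a maximum-norm approximation factor of at most $p^{1/(2\eta)+o(1)}$ for every target. This factor does not depend on the number of states.

The last theorem shows that consensus on $w$ removes these gains. Put $\kappa_0=\gamma(1-\bar\lambda)/(1-\gamma\bar\lambda)$.

**Theorem 4.**

a) If $p<\kappa_0^{-2}$, every feature space admits a well-posed team with one agent, for which D1 and D2 coincide.

b) If $p>2\kappa_0^{-2}$, take $\mathcal S=\{-1,1\}^p$ and $\phi(s)=s$. For every team, of any size, there is a target such that the D2 limit set (2) contains a line, even for zero rewards.

**Proof:** a) Use the trace $\bar\lambda$ and a distribution satisfying (4) with $p<D<\kappa_0^{-2}$. Since $\kappa(\{\bar\lambda\})=\kappa_0<D^{-1/2}$, Lemma 2 gives $\mu>0$.

b) For $P=I$, the matrix $P^{(\lambda_i)}$ is diagonal, with entries
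$$\kappa_i(s)=\frac{\gamma(1-\lambda_i(s))}{1-\gamma\lambda_i(s)}\in[\kappa_0,\gamma].$$
Hence $-\bar G$ is positive definite. We construct a second target for which its determinant is negative.

Let $\bar\xi=\sum_i\omega_i\xi_i$. For $s$ uniform on $\mathcal S$, the sharp Khintchine inequality [20] states that $\mathbb E|s^Ta|\ge\|a\|_2/\sqrt2$. Also $\|\bar H^{-1}s'\|_2\ge s'^T\bar H^{-1}s'/\sqrt p$, and the $\bar\xi$-mean of $s'^T\bar H^{-1}s'$ is $p$. Therefore some state $s$ satisfies
$$\sum_{s'}\bar\xi(s')\,|s^T\bar H^{-1}s'|\ge\sqrt{p/2}.$$

Let $\varsigma(s')\in\{-1,1\}$ be the sign of $s^T\bar H^{-1}s'$, with ties broken arbitrarily. Let the target move $s'$ to $\varsigma(s')s$. Both $s$ and $-s$ are absorbing, so (1) gives
$$-\bar G=\bar H-us^T,\qquad u=\sum_{i,s'}\omega_i\,\xi_i(s')\,\kappa_i(\varsigma(s')s)\,\varsigma(s')\,s' .$$
Since $s^T\bar H^{-1}u\ge\kappa_0\sqrt{p/2}>1$, we have $\det(-\bar G)=(1-s^T\bar H^{-1}u)\det\bar H<0$.

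By continuity, $\bar G$ is singular for some convex combination of the two targets. With zero rewards, every $(\theta,0)$ with $\theta\in\ker\bar G$ solves (2). ∎

## 4. Discussion

### 4.1 Design of the Team

Complementary exploration is one of the motivations of [1]. For guarantees over all targets, the theorems show that diversity of the trace parameters is far more effective, provided that $w$ stays local.

The constructions in Theorems 2 and 3 use the behavior policy only through (4). They therefore apply in any finite MDP, to any given behavior policy satisfying the assumptions of [1], with its constant $D$ in place of $2p$.

### 4.2 Convergence Rate and Network Design

With normalized weights, the slow mean differential equation in [1, Theorem 3] has the matrix $-\sum_i\omega_iG_i^TH_i^{-1}G_i$. If $\|\phi(s)\|_2\le1$, then $\|\theta\|_2\ge\|\Phi\theta\|_\infty$. For the worst target, this matrix therefore has an eigenvalue of modulus at most $\mu^2$.

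In the ranges covered by Theorem 3, the worst-case time constant is thus at least $p^{1/\eta-o(1)}$. No communication graph or choice of weights avoids this.

### 4.3 Scope of the Lower Bounds

By Lemma 1b, the lower bounds in Theorems 1 and 2 apply to every method whose limit is determined by the moments $(G_i,H_i,b_i)$. This includes a central processor that knows them exactly.

The proof of Lemma 4 uses only the dimension of $F$. Taking $\lambda=0$ and letting $F$ be spanned by indicators of queried states recovers, in our model, the exponential rate $(1-\gamma^2)^{-p/2}$ of [11]. So replacing state queries by arbitrary fixed linear measurements of the Bellman residual does not escape that bound.

The results concern limit sets and mean dynamics, and they make no claim about sample complexity. They do not exclude methods that estimate the full transition matrix, or behavior policies chosen after the target is known.

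## 5. Numerical Example

The final experiment of [1] uses $\gamma=0.85$ and the trace parameter $0.6$. For this discount factor and $\bar\lambda=0.6$, we have $\kappa_0\approx0.694$ and $\beta\approx0.600$. The theorems give the following requirements for worst-case features.

| Algorithm and traces | Agents needed to cover all targets |
|---|---|
| D2, any traces at most $0.6$ | no number suffices for $p\ge5$ |
| D1, every $\lambda_i=0.6$ | at least $1.38^p$ for large $p$ |
| D1, traces chosen in $[0,0.6]$ | asymptotically about $0.98\log p$ |

## 6. Conclusion

We have determined when the convergence theorems of [1] can be supplemented by an accuracy guarantee for all target policies. With consensus on the auxiliary variable, this is impossible beyond a constant feature dimension. Without it, a fixed finite set of trace parameters requires exponentially many agents. Freely chosen parameters require logarithmically many, and both the leading constant and the optimal exponent of the margin have been identified.

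The exact exponent in Theorem 1 remains open, as does the sampling cost of the logarithmic-size teams.

## References

[1] M. S. Stanković, M. Beko and S. S. Stanković. Distributed value function approximation for collaborative multi-agent reinforcement learning. arXiv:2006.10443.

[2] S. Valcarcel Macua, J. Chen, S. Zazo and A. H. Sayed. Distributed policy evaluation under multiple behavior strategies. arXiv:1312.7606.

[3] H. Yu. On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652.

[4] J. Z. Kolter. The fixed points of off-policy TD. NeurIPS, 2011.

[5] M. Hutter, S. Yang-Zhao and S. J. Majeed. Conditions on features for temporal difference-like methods to converge. arXiv:1905.11702.

[6] J. C. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.

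[7] P. Amortila, N. Jiang and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332.

[8] D. Lee. Analysis of off-policy multi-step TD-learning with linear function approximation. arXiv:2402.15781.

[9] H. Yu, A. R. Mahmood and R. S. Sutton. On generalized Bellman equations and temporal-difference learning. arXiv:1704.04463.

[10] C. Allen et al. Mitigating partial observability in sequential decision processes via the lambda discrepancy. NeurIPS, 2024.

[11] A. Zanette. Exponential lower bounds for batch reinforcement learning: batch RL can be exponentially harder than online RL. arXiv:2012.08005.

[12] R. S. Sutton et al. Horde: a scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. AAMAS, 2011.

[13] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. arXiv:1908.11097.

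[14] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[15] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12, 1960.

[16] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[17] R. Shariff and C. Szepesvári. Efficient planning in large MDPs with weak linear function approximation. NeurIPS, 2020.

[18] A. Barvinok. Thrifty approximations of convex bodies by polytopes. arXiv:1206.3993.

[19] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[20] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica* 58, 1976.
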